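# Data-Driven Stochastic Optimization Using Pooled Upper Confidence Bounds: Finite-Sample Guarantees and Sharp Asymptotic Margins at Ties

Claude

*Autonomous unpublished manuscript*

***Abstract*— For continuous costs on compact sets, Cho and Yang gave a consistent data-driven method that bounds the true expected cost of its decision with prescribed confidence at every sample size $N$. We study how small such a bound can be. First, we construct a randomized method with the same two guarantees. Suppose also that the cost is Lipschitz in the decision, that the expected cost grows at least polynomially away from $K<\infty$ optimal solutions, and that their costs have a nonsingular covariance matrix. Then a prescribed quantile of the excess of our bound over the optimal value is asymptotically at most $\kappa/\sqrt N$, and the constant $\kappa$ is locally minimax optimal. Second, we evaluate $\kappa$. If the optimal solutions have uncorrelated costs of variance $\sigma^2$, then $\kappa\sim c\,\sigma K^{-1/4}$ as $K\to\infty$, with an explicit constant $c$ that no valid method improves. In this case, held-out validation gives order $\sigma$ at best, and a common confidence radius gives order $\sigma/\sqrt{\log K}$. For general covariances and fixed confidence at least 0.9, a quadratic program determines $\kappa$ up to a factor $O(\sqrt{\log K})$. The exactly optimal method is nonconstructive, so we also give an explicit method with a nonasymptotic bound.**

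## I. Introduction

Consider the stochastic program

$$\mu^*:=\min_{x\in\mathcal X}\mu(x),\qquad \mu(x):=\mathbb E_{\xi\sim\mathbb P}[f(x,\xi)],\tag{1}$$

where the distribution $\mathbb P$ on $\Xi$ is known only through $N$ independent samples. A data-driven method, possibly randomized, returns a decision $x_N$ and a number $U_N$. We call it *valid* at confidence $\gamma$ if

$$\Pr[\mu(x_N)\le U_N]\ge\gamma\tag{2}$$

for every $N>1$ and every distribution on $\Xi$. It is *consistent* if $U_N\to\mu^*$ and $x_N$ approaches the set of optimal solutions, almost surely.

Cho and Yang [1] obtained both properties without the ambiguity sets of distributionally robust optimization (DRO) [2]. They optimize on half of the data and evaluate a Hoeffding upper confidence bound (UCB) on the other half. They left the reduction of its conservativeness as an open direction. We measure conservativeness by the *margin* $U_N-\mu^*$ and ask for its smallest asymptotic size under (2).

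When the failure probability tends to zero at a prescribed speed, minimizing a suitable UCB is known to be optimal [3], [4]. At fixed confidence, generalized empirical likelihood [5] and the bootstrap bound of [6] have only asymptotic coverage, while the nonasymptotic bounds of [7] rest on concentration inequalities.

For one fixed decision, validity is compatible with the width given by the central limit theorem [8], [9]. In particular, Gaffke's bound was recently proved valid [10] and efficient [11]. Used with a small training sample, these bounds settle regular problems with a unique optimal solution. We claim no novelty for that case.

Nonconvex and discrete problems may have several optimal solutions. Their costs can be averaged to bound $\mu^*$; see [12] for inference on optimal values. Such an average does not bound the cost of a decision that can be implemented. Work on the winner's curse [13], [14] does address the selected decision, by correcting for the selection. To our knowledge, the optimal margin at a tie has not been determined.

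Our contributions are as follows:

- We give a valid and consistent method under the assumptions of [1] (Theorems 1 and 2). Under the Lipschitz, growth and nonsingularity conditions of Assumption 2, a prescribed quantile of its margin has the locally minimax optimal constant $\kappa$ (Theorems 3 and 4). The constant of [1] is at least $\sqrt2\,\kappa$, and the ratio can be arbitrarily large.
- We prove a fourth-root law with a sharp constant for $K$ uncorrelated ties of equal variance. For fixed $\gamma\ge0.9$, we determine $\kappa$ up to a factor $O(\sqrt{\log K})$ for every nonsingular covariance matrix (Theorem 5).
- We give an explicit valid method for any weighted list of candidate decisions. Its nonasymptotic bound also covers near ties (Theorem 6).

Several ingredients are borrowed. Paying for a Gaussian approximation out of the error budget follows [8], [9], and the converse uses limit experiments [15] and a Hunt–Stein averaging argument. Guarantees for a randomly drawn decision appear in [16]. The fourth-root exponent, the quadratic statistic and product mixture priors are familiar from honest confidence balls and signal detection [17]–[19]. Average coverage obtained from moments of the unknown means is studied in [20]. Here the competing methods may select the decision from the data in any way, and the lower bounds must allow for this.

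As in [1, Corollary 1], the probability in (2) is unconditional. Unlike held-out validation, our methods need not be valid conditionally on the selected decision. We do not pursue the Wasserstein interpretation given in [1].

Section II describes the method and Section III analyzes it. Section IV gives the explicit method, Section V compares margins, and Section VI concludes.

## II. Proposed Method

We keep the standing assumption of [1].

*Assumption 1:* The sets $\mathcal X$ and $\Xi$ are nonempty compact subsets of Euclidean spaces, and $f$ is continuous.

After rescaling, we may assume $0\le f\le1$. Fix $\gamma\in(1/2,1)$, put $\alpha:=1-\gamma$, and fix the level $p\in[1/2,1)$ of the quantile of the margin to be minimized. We write $\Phi$ for the standard normal distribution function, $z_q:=\Phi^{-1}(q)$, $\mathbf 1$ for the all-ones vector, and $\mathcal M^*$ for the set of optimal solutions of (1).

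### A. A Gaussian Selection Problem

Let $\Sigma\succ0$ be a known $K\times K$ matrix, and observe $Y\sim\mathcal N(\theta,\Sigma)$. A *rule* is a Markov kernel that maps $Y$ to a pair $(k,V)\in\{1,\dots,K\}\times[-\infty,\infty]$. It is *$\alpha$-valid* if

$$\Pr\nolimits_\theta[V<\theta_k]\le\alpha\qquad\forall\theta\in\mathbb R^K.$$

It is *equivariant* if adding $t\mathbf 1$ to $Y$ turns the law of $(k,V)$ into that of $(k,V+t)$. Define

$$\beta_\alpha(u;\Sigma):=\sup\Pr\nolimits_0[V\le u],\qquad \kappa_{\alpha,p}(\Sigma):=\inf\{u\ge0:\beta_\alpha(u;\Sigma)\ge p\},$$

where the supremum is over $\alpha$-valid equivariant rules. The rule $(1,\,Y_1+z_{1-\alpha}\sqrt{\Sigma_{11}})$ shows that $\kappa_{\alpha,p}$ is finite. Dropping equivariance defines $\beta^0_\alpha\ge\beta_\alpha$ and $\kappa^0_{\alpha,p}\le\kappa_{\alpha,p}$. For $u<0$, validity at $\theta=0$ gives $\beta^0_\alpha(u;\Sigma)\le\alpha<p$.

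We will use *dilution*. For $\alpha'\le\alpha''$, replacing $V$ by $+\infty$ with probability $1-\alpha'/\alpha''$ makes an $\alpha''$-valid rule $\alpha'$-valid. It multiplies $\Pr_0[V\le u]$ by $\alpha'/\alpha''$.

### B. The Three Steps

Let

$$\delta:=1/\log N,\quad m:=\lceil\delta N\rceil,\quad M:=N-3m,\quad \bar J:=\lceil\log N\rceil,$$

$$\varepsilon_N:=\frac{2\bar J^{3/2}}{\delta^3\sqrt M}+\frac{\bar J}{\delta^2\sqrt m}+\frac{\bar J}{N^2},\qquad \alpha':=\alpha-\varepsilon_N.$$

For the finitely many $N$ with $M\le0$ or $\alpha'\le0$, we run the method of [1]. Otherwise, we divide the data into blocks of sizes $m$, $2m$ and $M$. The sample means of $f(x,\xi)$ on the first and third blocks are denoted by $\hat\mu^{(1)}(x)$ and $\hat\mu^{(3)}(x)$. All choices below are made measurably.

*Step 1 (candidates).* Let

$$\mathcal S:=\{x\in\mathcal X:\hat\mu^{(1)}(x)\le\min\hat\mu^{(1)}+N^{-1/4}\}.$$

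Successively choose $\hat x_j$ to minimize $\hat\mu^{(1)}$ over the points of $\mathcal S$ at distance at least $\delta$ from all earlier choices. Stop when no such point remains or $\bar J$ points have been chosen. Let $J$ be their number, let $F(\xi):=(f(\hat x_j,\xi))_{j\le J}$, and let $\Gamma$ be the covariance matrix of $F(\xi)$ given the candidates.

*Step 2 (covariance).* Arrange the second block in pairs $(\xi_i,\xi_i')$ and compute

$$\tilde C:=\frac1{2m}\sum_{i=1}^m\big(F(\xi_i)-F(\xi_i')\big)\big(F(\xi_i)-F(\xi_i')\big)^\top.\tag{3}$$

Choose a rational matrix $\hat C\succeq0$ with $\|\hat C-\tilde C\|_F\le1/(2\sqrt m)$, and set $\Sigma:=\hat C+\delta^2I$. With $\kappa':=\kappa_{\alpha',p-\delta}(\Sigma)$, fix an $\alpha'$-valid equivariant rule for $\Sigma$ such that

$$\Pr\nolimits_0[V\le\kappa'+\delta]\ge p-2\delta.\tag{4}$$

Such a rule exists by the definition of $\kappa'$. Only countably many rules have to be chosen.

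*Step 3 (decision and bound).* Draw $Z\sim\mathcal N(0,I)$ and apply the rule to

$$Y:=\sqrt M\,\big(\hat\mu^{(3)}(\hat x_j)\big)_{j\le J}+\delta Z,$$

obtaining $(k,V)$. Set $x_N:=\hat x_k$. Let $U_N$ be the projection of $V/\sqrt M$ onto the interval $[\hat\mu^{(3)}(x_N)-b,\ \hat\mu^{(3)}(x_N)+b]$, where $b:=\sqrt{\log N/M}$.

## III. Theoretical Properties

We first prove the two guarantees of [1]. We then show that the margin is optimal and compute its size.

### A. Finite-Sample Performance Guarantee

The rule of Step 2 need not be continuous, so we need a Gaussian approximation in total variation.

*Lemma 1:* Let $F_1,\dots,F_M$ be i.i.d. in $[0,1]^J$ with covariance $\Gamma$, let $Z\sim\mathcal N(0,I)$ be independent of them, and let $\hat C\succeq0$ be fixed. The total variation distance between the law of $M^{-1/2}\sum_i(F_i-\mathbb EF_i)+\delta Z$ and $\mathcal N(0,\hat C+\delta^2I)$ is at most

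$$2J^{3/2}\delta^{-3}M^{-1/2}+\delta^{-2}\|\hat C-\Gamma\|_F.$$

*Proof:* For measurable $\phi:\mathbb R^J\to[0,1]$, put $\phi_\delta(y):=\mathbb E\phi(y+\delta Z)$. Differentiate the Gaussian density and apply Cauchy–Schwarz. For unit vectors $e$ and symmetric matrices $A$, this gives

$$|\partial_e^3\phi_\delta|\le\sqrt6\,\delta^{-3},\qquad |\langle A,\nabla^2\phi_\delta\rangle|\le\sqrt2\,\delta^{-2}\|A\|_F.$$

Replace the centered summands one at a time by independent $\mathcal N(0,\Gamma)$ vectors. Their third absolute moments are at most $J^{3/2}$ and $3^{3/4}J^{3/2}$, respectively. By Taylor's formula, the expectation of $\phi_\delta$ changes in total by at most

$$\tfrac{\sqrt6}{6}(1+3^{3/4})J^{3/2}\delta^{-3}M^{-1/2}.$$

Next let $G_s\sim\mathcal N(0,(1-s)\Gamma+s\hat C)$. Then $\frac{d}{ds}\mathbb E\phi_\delta(G_s)=\frac12\mathbb E\langle\hat C-\Gamma,\nabla^2\phi_\delta(G_s)\rangle$. Integrating over $[0,1]$ gives the second term. ∎

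*Theorem 1 (Finite-sample performance guarantee):* Under Assumption 1, the proposed method satisfies (2) for every $N>1$ and every $\mathbb P$.

*Proof:* The exceptional values of $N$ are covered by [1, Corollary 1]. For the others, condition on the first block. The matrix $\tilde C$ is an average of $m$ i.i.d. matrices with mean $\Gamma$ and Frobenius norm at most $J/2$. Hence

$$\mathbb E\|\hat C-\Gamma\|_F\le J/\sqrt m.\tag{5}$$

Condition also on the second block, and put $\theta_j:=\sqrt M\mu(\hat x_j)$. Lemma 1 bounds the distance between the law of $Y$ and $\mathcal N(\theta,\Sigma)$. Since the rule is $\alpha'$-valid, averaging with (5) gives

$$\Pr[V<\theta_k]\le\alpha'+\varepsilon_N-\bar J/N^2.$$

If $U_N<\mu(x_N)$, then either $V<\theta_k$ or $\mu(\hat x_j)>\hat\mu^{(3)}(\hat x_j)+b$ for some $j$. By Hoeffding's inequality, the latter has probability at most $\bar J/N^2$. The total is $\alpha'+\varepsilon_N=\alpha$. ∎

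### B. Asymptotic Consistency

*Theorem 2 (Asymptotic consistency):* Under Assumption 1, $\operatorname{dist}(x_N,\mathcal M^*)\to0$ and $U_N\to\mu^*$ almost surely.

*Proof:* By uniform continuity, the family $\{f(x,\cdot)\}$ has a finite $\epsilon$-net in the supremum norm for each $\epsilon>0$. Hoeffding's inequality and the Borel–Cantelli lemma therefore give

$$\Delta_N:=\max_{i\in\{1,3\}}\sup_x|\hat\mu^{(i)}(x)-\mu(x)|\to0\quad\text{a.s.}$$

Since $x_N\in\mathcal S$, we have $\mu(x_N)\le\mu^*+N^{-1/4}+2\Delta_N$. Compactness of $\mathcal X$ and continuity of $\mu$ give the first claim. The second follows from $|U_N-\mu(x_N)|\le b+\Delta_N$. ∎

### C. Asymptotic Optimality

*Assumption 2:*

1. The set $\mathcal M^*=\{x_1^*,\dots,x_K^*\}$ is finite, and $g(\xi):=(f(x_k^*,\xi)-\mu^*)_{k\le K}$ has a nonsingular covariance matrix $C$ under $\mathbb P$.
2. The cost is Lipschitz in $x$ uniformly in $\xi$, and $\mu(x)-\mu^*\ge c_0\operatorname{dist}(x,\mathcal M^*)^q$ for some $c_0,q>0$.

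Part 2 holds automatically when $\mathcal X$ is finite. The method is not given $K$, $C$ or any constant in this assumption. We abbreviate $\kappa:=\kappa_{\alpha,p}(C)$ and $\kappa^0:=\kappa^0_{\alpha,p}(C)$.

For fixed $\theta\in\mathbb R^K$ and large $N$, define the distribution

$$d\mathbb P_{N,\theta}:=\big(1+N^{-1/2}\theta^\top C^{-1}g\big)\,d\mathbb P.$$

Let $\mu_{N,\theta}$ be its expected cost function and $\mu^*_{N,\theta}$ its optimal value. Under $\mathbb P$, the vector $S_N:=N^{-1/2}\sum_ig(\xi_i)$ converges in law to $\mathcal N(0,C)$. As $g$ is bounded, the log-likelihood ratio of the sample is

$$\theta^\top C^{-1}S_N-\tfrac12\theta^\top C^{-1}\theta+o_{\mathbb P}(1).\tag{6}$$

Thus the sample laws are contiguous [15, Example 6.5]. Moreover,

$$\sqrt N(\mu_{N,\theta}(x)-\mu^*)=\sqrt N(\mu(x)-\mu^*)+\psi_\theta(x),\tag{7}$$

where $\psi_\theta(x):=\theta^\top C^{-1}\mathbb E[g(\xi)f(x,\xi)]$ is continuous and $\psi_\theta(x_k^*)=\theta_k$.

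Let $k(x)$ index an optimal solution nearest to $x$. Outside any neighborhood of $\mathcal M^*$, the function $\mu-\mu^*$ has a positive lower bound. Hence (7) gives, uniformly in $x$,

$$\sqrt N(\mu_{N,\theta}(x)-\mu^*)\ge\theta_{k(x)}-o(1),\qquad \sqrt N(\mu^*_{N,\theta}-\mu^*)\to\min_k\theta_k.\tag{8}$$

The perturbations $\theta=t\mathbf 1$ move all optimal costs together. For any method, put

$$\pi_N(t,u):=\Pr\nolimits_{\mathbb P_{N,t\mathbf 1}}\big[\sqrt N(U_N-\mu^*_{N,t\mathbf 1})\le u\big].$$

In particular, $\pi_N(0,\cdot)$ is the distribution function of the scaled margin under $\mathbb P$.

*Theorem 3 (Attainment):* Under Assumptions 1 and 2, the proposed method satisfies

$$\liminf_{N\to\infty}\pi_N(t,u)\ge p\qquad\forall t\in\mathbb R,\ \forall u>\kappa.$$

Also, $\sqrt N(\mu(x_N)-\mu^*)\to0$ in probability under $\mathbb P$.

*Proof:* We first work under $\mathbb P$. Put $e:=\hat\mu^{(1)}-\mu$, and take a $1/N$-net of $\mathcal X$ whose size is polynomial in $N$. Apply Hoeffding's inequality to $f(y,\xi)$ and to $f(y,\xi)-f(x_k^*,\xi)$ at each net point $y$. By a union bound and the Lipschitz condition, with probability tending to one,

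$$e(x)=O\Big(\frac{\log N}{\sqrt N}\Big),\qquad e(x)-e(x_k^*)=O\Big(\|x-x_k^*\|\frac{\log N}{\sqrt N}+\frac1N\Big)\tag{9}$$

uniformly in $x$ and $k$.

On this event, $\mathcal M^*\subset\mathcal S\subset\{\mu\le\mu^*+2N^{-1/4}\}$ for large $N$. The growth condition places $\mathcal S$ within distance $\rho=O(N^{-1/(4q)})$ of $\mathcal M^*$. Eventually $2\rho<\delta<\min_{k\ne l}\|x_k^*-x_l^*\|-2\rho$. Step 1 then selects exactly one point from each of the $K$ clusters, and this point minimizes $\hat\mu^{(1)}$ in its cluster.

After relabeling, $\hat\mu^{(1)}(\hat x_k)\le\hat\mu^{(1)}(x_k^*)$. Together with (9), this yields

$$J=K,\qquad \|\hat x_k-x_k^*\|\le\rho,\qquad \mu(\hat x_k)-\mu^*=o(N^{-1/2}).\tag{10}$$

This proves the last claim. By (5) and (10), with probability tending to one we also have

$$\|\hat C-\Gamma\|_F\le N^{-1/4},\qquad \|\Sigma-C\|_F=O(\delta^2).\tag{11}$$

By contiguity, (10) and (11) hold with probability tending to one under $\mathbb P_{N,t\mathbf 1}$ as well. Condition on the first two blocks and assume that they hold.

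Choose $u'\in(\kappa,u)$, so that $\beta_\alpha(u';C)\ge p$. By Pinsker's inequality, $\mathcal N(\theta,\Sigma)$ and $\mathcal N(\theta,C)$ are at total variation distance $O(\delta^2)$ for all $\theta$. An $\alpha$-valid rule for $C$ is therefore $(\alpha+O(\delta^2))$-valid for $\Sigma$. Since $\varepsilon_N=o(\delta^2)$, dilution gives

$$\beta_{\alpha'}(u';\Sigma)\ge p-O(\delta^2)\ge p-\delta.$$

Thus $\kappa'\le u'$.

Under $\mathbb P_{N,t\mathbf 1}$, the covariance of $F$ is $\Gamma+O(N^{-1/2})$. By (7), (8) and (10), the mean of $Y$ is $\sqrt M\mu^*_{N,t\mathbf 1}\mathbf 1+o(1)$. Lemma 1 and (11) show that the law of $Y$ is within total variation distance $o(1)$ of $\mathcal N(\sqrt M\mu^*_{N,t\mathbf 1}\mathbf 1,\Sigma)$. Equivariance and (4) give

$$\Pr\big[V-\sqrt M\mu^*_{N,t\mathbf 1}\le u'+\delta\big]\ge p-o(1).$$

Finally, $U_N\le\max\{V/\sqrt M,\ \hat\mu^{(3)}(x_N)-b\}$. The second term is below $\mu^*_{N,t\mathbf 1}$ with probability tending to one, because $\sqrt M\,b\to\infty$. Since $M/N\to1$, the claim follows. ∎

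The converse applies to every valid method, even one designed for the particular distribution $\mathbb P$.

*Theorem 4 (Optimality):* Under Assumption 1 and part 1 of Assumption 2, every valid method satisfies the following.

1. If $u<\kappa$, then $\liminf_N\pi_N(t,u)<p$ for some $t\in\mathbb R$.
2. If $u<\kappa^0$, then $\limsup_N\pi_N(0,u)<p$.

*Proof:* Put $k_N:=k(x_N)$ and $V_N:=\sqrt N(U_N-\mu^*)$. Every subsequence has a further subsequence along which $(S_N,k_N,V_N)$ converges in law under $\mathbb P$ to some $(Y,k,V)$, with $V\in[-\infty,\infty]$. The conditional law of $(k,V)$ given $Y$ is a rule.

Le Cam's third lemma [15, Theorem 6.6] states that the limit law under a contiguous alternative is obtained by reweighting with the limiting likelihood ratio. By (6), the limit under $\mathbb P_{N,\theta}$ is therefore the law of this same rule applied to $Y\sim\mathcal N(\theta,C)$.

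For $\epsilon>0$ and large $N$, (8) shows that $V_N<\theta_{k_N}-\epsilon$ implies $U_N<\mu_{N,\theta}(x_N)$. Validity and the portmanteau theorem give $\Pr_\theta[V<\theta_k-\epsilon]\le\alpha$. Letting $\epsilon\downarrow0$ shows that the rule is $\alpha$-valid.

Starting from a subsequence that attains the upper limit, we obtain $\limsup_N\pi_N(0,u)\le\Pr_0[V\le u]\le\beta^0_\alpha(u;C)$. This proves part 2.

For part 1, suppose that $\liminf_N\pi_N(t,u)\ge p$ for all $t$. By (8) and the portmanteau theorem,

$$\Pr\nolimits_{t\mathbf 1}[V\le t+u]\ge p\qquad\forall t.\tag{12}$$

Define a new rule as follows. Draw $W$ uniformly from $[-L,L]$, put $T:=W-Y_1$, apply the old rule to $Y+T\mathbf 1$, and return $(k,V-T)$. This rule is equivariant, so it suffices to check its validity when $\theta_1=0$.

If $T$ were uniform on $[-L,L]$ and independent of $Y$, the new rule would be $\alpha$-valid. By (12), it would also return a value at most $u$ with probability at least $p$ at $\theta=0$. When $\theta_1=0$, the actual law of $(Y,T)$ differs from that one by at most

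$$\mathbb E|Y_1|/(2L)\le\sqrt{C_{11}}/(2L)$$

in total variation. Diluting and letting $L\to\infty$ gives $\beta_\alpha(u;C)\ge p$, which contradicts $u<\kappa$. ∎

### D. Size of the Optimal Margin

For a probability vector $w$, a vector $a$ and a matrix $A$, define

$$\bar a:=\sum_kw_ka_k,\qquad \|A\|_w:=\Big(\sum_{k,l}w_kw_lA_{kl}^2\Big)^{1/2},\qquad \tau:=\min_w\|C\|_w^{1/2}.$$

The entrywise square of $C$ is positive semidefinite, so $\tau^4$ is the value of a convex quadratic program.

The next lemma bounds the mean of one randomly drawn coordinate using the data on all coordinates. It needs only second moments.

*Lemma 2 (Pooled bound):* Let $Y,Y'$ be independent random vectors with common mean $\theta$ and covariance $\Gamma$. Fix $w$, $s>0$ and $\alpha\in(0,1)$, and draw $k\sim w$ independently. Put

$$v:=\sum_jw_j(\theta_j-\bar\theta)^2,\qquad \hat v:=\sum_jw_j(Y_j-\bar Y)(Y_j'-\bar Y'),$$

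$$V:=\bar Y+2\sqrt{(\hat v_++s)/\alpha},$$

where $\hat v_+:=\max\{\hat v,0\}$. Then

$$\mathbb E|V-\bar\theta|\le4\sqrt{\big(v+\max\{s,\|\Gamma\|_w\}\big)/\alpha}.$$

If $s\ge\|\Gamma\|_w$, then $\Pr[V<\theta_k]\le\alpha$.

*Proof:* On $L^2(w)$, the covariance operator $S$ of $Y$ has Hilbert–Schmidt norm $s_0:=\|\Gamma\|_w$. Let $\Pi$ be the orthogonal projection off the constants. Then $\hat v=\langle\Pi Y,\Pi Y'\rangle$ has mean $v$, and

$$\operatorname{Var}\hat v=2\langle\Pi\theta,S\Pi\theta\rangle+\|\Pi S\Pi\|_{\rm HS}^2\le2s_0v+s_0^2,\qquad \operatorname{Var}\bar Y\le s_0.$$

Hence $\mathbb E\hat v_+\le v+\frac12\sqrt{\operatorname{Var}\hat v}\le v+\frac12(v+s_0)$. Jensen's inequality gives the first claim, since $1+\sqrt6<4$.

Now let $s\ge s_0$, and put $A:=\hat v_++s$ and $B:=v+s$. We have $A\ge s$, $\mathbb EA\ge B$ and $\mathbb E(B-A)^2\le\operatorname{Var}\hat v\le2sB$. The identity

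$$\frac1A=\frac1B+\frac{B-A}{B^2}+\frac{(B-A)^2}{B^2A}$$

therefore gives $\mathbb E[1/A]\le3/B$. Applying Markov's inequality to the draw of $k$, we obtain

$$\Pr[V<\theta_k]\le\frac\alpha4\,\mathbb E\,\frac{v+(\bar Y-\bar\theta)^2}{A}\le\frac\alpha4(3+1)=\alpha.\qquad∎$$

*Theorem 5 (Optimal margin):* Let $C\succ0$ be $K\times K$, and let $\sigma_{\min}^2:=\min_kC_{kk}$.

1. We have
$$\kappa\le\min\Big\{(z_\gamma+z_p)\sigma_{\min},\ \frac{6\tau}{(1-p)\sqrt\alpha}\Big\}.$$
If $K=1$, then $\kappa^0=\kappa=(z_\gamma+z_p)\sigma_{\min}$.
2. If $\gamma\ge0.9$, then
$$\kappa\ge\kappa^0\ge\frac{\tau}{150\sqrt{\log(100K)}}.$$
3. If $C=\sigma^2I$, then both $\kappa$ and $\kappa^0$ equal $(c_{\gamma,p}+o(1))\,\sigma K^{-1/4}$ as $K\to\infty$, where
$$c_{\gamma,p}^2:=\sup_{v>0}\,v\Big[\frac{\Phi(z_p-v/\sqrt2)}{\alpha}-1\Big].$$

*Proof of part 1:* For the first bound, select a coordinate $k$ of least variance and report $Y_k+z_\gamma\sigma_{\min}$.

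For the second, draw an independent $G\sim\mathcal N(0,C)$. The vectors $Y+G$ and $Y-G$ are independent with law $\mathcal N(\theta,2C)$. Apply Lemma 2 to them, with a minimizing $w$ and $s=2\tau^2$. The resulting rule is $\alpha$-valid and equivariant, and $\mathbb E_0|V|\le6\tau/\sqrt\alpha$. Markov's inequality gives the bound.

If $K=1$, validity gives $\Pr_\theta[V\le u]\le\alpha$ for every $\theta>u$. For $u\ge0$, the Neyman–Pearson lemma then yields $\beta^0_\alpha(u;C)\le\Phi(u/\sigma_{\min}-z_\gamma)$.

*Proof of part 2:* We start with an inequality that allows arbitrary selection. Let $\Lambda$ be a prior on $\theta$, and let $L(Y)$ be the likelihood ratio of the resulting mixture against $\theta=0$. Averaging the validity constraint over $\Lambda$ shows that every $\alpha$-valid rule satisfies

$$\alpha\ge\mathbb E_0\big[R\,1\{V\le u\}\big],\qquad R:=L(Y)\min_k\Lambda(\theta_k>u\mid Y).\tag{13}$$

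Let $t_k$ be the columns of $C^{1/2}$. Write $Y=C^{1/2}X$ with $X\sim\mathcal N(h,I)$, so that $\theta_k=t_k^\top h$. Let $B$ be the point of least Frobenius norm in the convex hull of the matrices $t_kt_k^\top$. Then $\|B\|_F=\tau^2$, and the projection inequality gives $t_k^\top Bt_k\ge\tau^4$ for every $k$.

Put $a:=1/(200\log(100K))$ and $Q:=aB/\tau^2$, so that $\|Q\|_F=a$. Take the prior $h\sim\mathcal N(0,Q(I-Q)^{-1})$. The posterior is $\mathcal N(QX,Q)$, and

$$\log L=\tfrac12X^\top QX+\tfrac12\log\det(I-Q)\ge\tfrac12\big(X^\top QX-\operatorname{tr}Q\big)-\tfrac12a^2.$$

At $\theta=0$, the centered term has variance $a^2/2$. Since $a<1/900$, Chebyshev's inequality gives $\Pr_0[L<0.95]\le0.01$.

The posterior variance of $\theta_k$ is $s_k^2:=t_k^\top Qt_k\ge a\tau^2$. At $\theta=0$, the posterior mean $t_k^\top QX$ is a centered Gaussian variable with variance $t_k^\top Q^2t_k\le as_k^2$. Thus

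$$\Pr\nolimits_0\big[\exists k:\ t_k^\top QX<-s_k/10\big]\le Ke^{-1/(200a)}=0.01.$$

For $u\le\sqrt a\,\tau/10$, it follows that $R\ge0.95\,\Phi(-0.2)>0.39$ with probability at least $0.98$. By (13),

$$\Pr\nolimits_0[V\le u]\le0.02+\alpha/0.39<0.28.$$

Hence $\kappa^0\ge\sqrt a\,\tau/10$, which implies the claim.

*Proof of part 3:* By scaling, take $\sigma=1$. For $u>0$, define

$$H(z,u):=\max_{v\ge0}\ \Phi(z-v/\sqrt2)\,\frac{v}{v+u^2}.$$

This function is continuous in $z$ and strictly decreasing in $u$. Also, $c_{\gamma,p}>0$ because $p>\alpha$, and $H(z_p,c_{\gamma,p})=\alpha$.

*Upper bound.* Fix $u>u'>c_{\gamma,p}$, and choose $z>z_p$ with $H(z,u')<\alpha$. Use uniform weights, draw $k$ uniformly, and put

$$S:=\frac{\sum_j(Y_j-\bar Y)^2-K}{\sqrt{2K}},\qquad V:=\begin{cases}\bar Y+\frac{u+u'}2K^{-1/4}&\text{if }S\le z,\\ +\infty&\text{otherwise.}\end{cases}$$

This rule is equivariant. For a given $\theta$, let $v:=K^{-1/2}\sum_j(\theta_j-\bar\theta)^2$. The sum in $S$ is chi-square with $K-1$ degrees of freedom and noncentrality $v\sqrt K$. Hence $\Pr_\theta[S\le z]$ is decreasing in $v$ and tends to $\Phi(z-v/\sqrt2)$. By monotonicity, the convergence is uniform in $v\ge0$.

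Uniformly in $\theta$, we have $\bar Y-\bar\theta=O_P(K^{-1/2})$. Outside an event of probability $o(1)$, failure therefore requires both $S\le z$ and $\theta_k-\bar\theta>u'K^{-1/4}$. These two events are independent, and Cantelli's inequality bounds the probability of the second by $v/(v+u'^2)$.

The failure probability is thus at most $H(z,u')+o(1)$, which is below $\alpha$ for large $K$. At $\theta=0$, we have $\Pr[V\le uK^{-1/4}]\to\Phi(z)>p$. Hence $\limsup K^{1/4}\kappa\le u$.

*Lower bound.* Fix $0<u<u'<c_{\gamma,p}$. Choose $v>0$ such that, with $\omega:=v/(v+u'^2)$ and $a:=v/\sqrt2$,

$$\omega\,\Phi(z_p-a)>\alpha.\tag{14}$$

Let $\eta:=u'K^{-1/4}$. Under the prior, let the $\theta_j$ be independent, equal to $\eta$ with probability $\omega$ and to $-\eta\omega/(1-\omega)$ otherwise. They have mean zero and variance $vK^{-1/2}$.

Then $L=\prod_j\ell(Y_j)$, where $\ell(y):=\mathbb E_\Lambda e^{\theta_1y-\theta_1^2/2}$. Expanding in Hermite polynomials gives

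$$\ell(y)=1+\frac{v}{2\sqrt K}(y^2-1)+r_K(y).$$

The remainder has mean zero under $\mathcal N(0,1)$, and its second moment is $\sum_{i\ge3}(\mathbb E_\Lambda\theta_1^i)^2/i!=O(K^{-3/2})$.

At $\theta=0$, it follows that $\sum_j(\ell(Y_j)-1)$ converges in law to $\mathcal N(0,a^2)$. The sum of the squares of these terms tends to $a^2$ in probability, and their largest absolute value tends to zero. Thus $\log L$ converges in law to $aG-a^2/2$, where $G\sim\mathcal N(0,1)$.

The posterior probability that $\theta_k=\eta$ is $\omega e^{\eta Y_k-\eta^2/2}/\ell(Y_k)$. It tends to $\omega$ in probability uniformly in $k$, since $\eta\max_k|Y_k|\to0$ in probability. Consequently, the variable $R$ in (13), at threshold $uK^{-1/4}$, converges in law to $R_\infty:=\omega e^{aG-a^2/2}$.

Suppose that $\beta^0_\alpha(uK^{-1/4};I)\ge p$ for infinitely many $K$. Along these $K$, choose valid rules for which the event $E:=\{V\le uK^{-1/4}\}$ has probability at least $p-1/K$ at $\theta=0$. Let $r$ be the $p$-quantile of $R_\infty$. Using $R1_E\ge r1_E-(r-R)_+$ in (13) and passing to the limit, we obtain

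$$\alpha\ge rp-\mathbb E(r-R_\infty)_+=\mathbb E\big[R_\infty1\{G\le z_p\}\big]=\omega\,\Phi(z_p-a).$$

This contradicts (14). Hence $\liminf K^{1/4}\kappa^0\ge u$. ∎

The lower bounds in Theorem 5 hold for $\kappa^0$. By part 2 of Theorem 4, they apply to every valid method at $\mathbb P$ itself, with no uniformity over nearby distributions required.

## IV. Solution Method

The method of Section II establishes what is attainable. It is not practical: its rule is chosen nonconstructively, and $\varepsilon_N<\alpha$ only for very large $N$. Lemma 2 gives an explicit alternative that needs no Gaussian approximation.

Let candidates $\hat x_1,\dots,\hat x_J$ and weights $w$ be chosen independently of the samples used below. Define $F$ and $\Gamma$ as before, and put $\theta_j:=\mu(\hat x_j)$.

**Algorithm 1** Pooled UCB

**Input:** Candidates, weights $w$, four blocks of $n\ge1$ samples, and $\alpha$

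1. Let $Y$ and $Y'$ be the sample means of $F$ on the first two blocks. Compute $\bar Y$ and $\hat v$ as in Lemma 2.
2. Compute $\tilde C$ as in (3) from $n$ pairs formed from the other two blocks.
3. Set $s\leftarrow\big(\|\tilde C\|_w+\sqrt{\log(2/\alpha)/(8n)}\big)/n$.
4. Draw $k\sim w$.

**Output:** $\hat x_k$ and $U:=\bar Y+2\sqrt{2(\hat v_++s)/\alpha}$

*Theorem 6 (Nonasymptotic bound):* Under Assumption 1, Algorithm 1 satisfies $\Pr[\mu(\hat x_k)\le U]\ge\gamma$. With $v$ as in Lemma 2,

$$\mathbb E|U-\bar\theta|\le\frac6{\sqrt\alpha}\left(\sqrt v+\sqrt{\frac{\|\Gamma\|_w}{n}}+\frac{(\log(2/\alpha))^{1/4}}{n^{3/4}}\right).$$

*Proof:* The covariance of $Y$ and of $Y'$ is $\Gamma/n$. If $\|\Gamma\|_w>0$, then

$$\|\tilde C\|_w\ge\langle\tilde C,\Gamma\rangle_w/\|\Gamma\|_w,$$

where the inner product is the one inducing $\|\cdot\|_w$. The right side is an average of $n$ i.i.d. variables in $[0,1/2]$ with mean $\|\Gamma\|_w$. Hoeffding's inequality gives $\Pr[s<\|\Gamma\|_w/n]\le\alpha/2$. This is trivial if $\|\Gamma\|_w=0$. Applying Lemma 2 at level $\alpha/2$, conditionally on $s$, proves the guarantee.

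Also, $\mathbb E\|\tilde C-\Gamma\|_w\le1/(2\sqrt n)$. Therefore

$$\mathbb E\max\{s,\|\Gamma\|_w/n\}\le\|\Gamma\|_w/n+\sqrt{\log(2/\alpha)}\,n^{-3/2}.$$

The first claim of Lemma 2 and Jensen's inequality complete the proof. ∎

The bound does not require exact ties. Suppose that $K$ candidates have uncorrelated costs and expected costs within $O(K^{-1/4}N^{-1/2})$ of $\mu^*$. With uniform weights and fixed $\gamma$, the expected margin is $O(K^{-1/4}N^{-1/2}+N^{-3/4})$, uniformly in $K$.

One can also take the candidates from Step 1, choose $w$ to minimize $\|\hat C\|_w$ after Step 2, and run Algorithm 1 on the third block. Under Assumption 2, (10) and (11) give $\bar\theta-\mu^*=o_P(N^{-1/2})$, $v=o_P(N^{-1})$ and $\|\Gamma\|_w\to\tau^2$ in probability. By Theorem 6, the asymptotic $p$-quantile of the scaled margin is then at most $12\tau/((1-p)\sqrt\alpha)$.

## V. Analytical Examples

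### A. Comparison With the Original Method

*Proposition 1:* Under Assumption 1 and part 1 of Assumption 2, the method of [1] satisfies $\limsup_N\pi_N(0,u)<p$ for all $0\le u<\sqrt2\,\kappa$.

*Proof:* Its bound is the smaller of two numbers. One is $u^*:=\min_x\max_\xi f(x,\xi)$. We have $u^*>\mu^*$, since otherwise some optimal solution would have zero variance. This number is therefore asymptotically irrelevant.

The other is at least the mean cost of a decision $x$ on $\lfloor N/2\rfloor$ fresh samples plus $D(x)\sqrt{\log(1/\alpha)/N}$, where $D(x)$ is the range of $f(x,\cdot)$. This decision approaches $\mathcal M^*$ [1, proof of Theorem 2].

Let $\sigma(x)$ be the standard deviation of its cost. We have $D(x)\ge2\sigma(x)$, $z_\gamma\le\sqrt{2\log(1/\alpha)}$ and $\mu(x)\ge\mu^*$. The Berry–Esseen theorem, applied conditionally on $x$, gives

$$\limsup_N\pi_N(0,u)\le\Phi\big(u/(\sqrt2\,\sigma_{\min})-z_\gamma\big).$$

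The claim follows from part 1 of Theorem 5. ∎

### B. Choosing One of $K$ Suppliers

Let $\mathcal X=\{1,\dots,K\}$, let $\xi$ be uniform on $\{0,1\}^K$, and let $f(k,\xi)=\xi_k$. Then $C=\sigma^2I$ with $\sigma=1/2$. The table gives the asymptotic median margin in units of $\sigma/\sqrt N$. We first let $N\to\infty$; the symbol $\sim$ refers to $K\to\infty$.

| Method | Median margin | At $\gamma=0.95$ |
|---|---|---|
| Method of [1] | $2\sqrt{\log(1/\alpha)}$ | $3.46$ |
| Any valid fixed-decision UCB on held-out data | at least $z_\gamma$ | at least $1.64$ |
| Least sample mean plus the smallest admissible common radius | $z_{\gamma^{1/K}}-z_{2^{-1/K}}$ | $\sim2.60/\sqrt{2\log K}$ |
| Proposed method, $p=1/2$ | $\sim c_{\gamma,1/2}K^{-1/4}$ | $\sim1.95\,K^{-1/4}$ |

The first row follows from the central limit theorem. The second follows by conditioning on the training data and applying Theorems 4 and 5 to the selected decision alone.

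For the third row, consider the least sample mean plus $(r+o_P(1))\sigma/\sqrt N$. In this example, Bonferroni bounds, variance regularization and smooth divergence balls of radius proportional to $1/N$ all have this form. The coverage tends to $\Phi(r)^K$, so validity requires $r\ge z_{\gamma^{1/K}}$. The limiting median is $r-z_{2^{-1/K}}$.

The last row follows from Theorems 3–5. By comparison, a UCB for the average cost of the $K$ suppliers bounds $\mu^*$ with a margin of order $K^{-1/2}$. Certifying a decision is thus harder than bounding the optimal value, by a factor of order $K^{1/4}$.

## VI. Conclusions

We strengthened the finite-sample and consistency guarantees of [1] with a sharp statement about conservativeness. Under Assumption 2, the optimal asymptotic margin is the value of a Gaussian selection problem, and one valid method attains it without knowing the optimal solutions. Ties can reduce this margin, by the fourth root of their number when their costs are uncorrelated with equal variances.

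The exact optimality result does not cover singular covariance matrices or infinitely many optimal solutions. Other open problems are to close the $\sqrt{\log K}$ gap between the general bounds in Theorem 5 and to attain the exact constant with a practical algorithm.
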